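\documentclass{article}
\usepackage{geometry, amsmath, amsfonts, amsthm, amssymb, enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\on}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Hom}{Hom}

\title{A characterization of the collapsing sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A blurred image can sometimes be recovered once a few of its pixels are known. For the collapsing sum, Dillon reduced this problem to the cycles and components of a bipartite graph, whatever abelian group the pixels come from. In this paper, we show that essentially no other filter has such a theory. Let $f$ be a filter, in any dimension, that is neither supported on a line nor a product of two binomials. Over $\F_p$, every linear code can be encoded in a completion problem for $f$ of polynomial size. Over $\Z$, every finite abelian group occurs in the ambiguity left by a set of known pixels that determines all real images.
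\end{abstract}

\section{Introduction}

Convolution filters lose information, and one way to make up the loss is to supply some entries of the original image. Dillon \cite{dillon} solved the resulting completion problem for the \textit{collapsing sum} $\sigma$, which replaces a matrix by the sums of its $2\times2$ blocks and whose powers model Gaussian blur \cite{blur}. The entries may come from any abelian group $G$, yet $G$ has almost no effect on the answer. Regard each specified entry as an edge joining its row to its column. If the resulting graph $H$ has $c(H)$ components, then a partial matrix has either $0$ or $|G|^{c(H)-1}$ completions with a given collapsing sum.\footnote{This is \cite[Theorem 1.3]{dillon}. It is proved there for the balanced collapsing sum, which differs from $\sigma$ by a checkerboard of signs.} We ask which other filters behave in this way.

A \textit{filter} is a nonzero Laurent polynomial $f=\sum_s f_sx^s$ in variables $x_1,\dots,x_d$. A \textit{box} $Q\subseteq\Z^d$ is a product of finite intervals, and its elements are \textit{cells}. If $f$ has integer coefficients and $A\in G^Q$ is an array with entries $a_s$, we set
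\[ \sigma_f(A)_v=\sum_s f_s\,a_{s+v}\qquad\text{whenever } v+\supp f\subseteq Q. \]
The same formula applies to filters and arrays over a field. The collapsing sum comes from $(1+x_1)(1+x_2)$, and the rectangular scans of Nivat \cite{nivat,frosini} come from filters whose coefficients are $1$ on a rectangle. A \textit{partial array} specifies the entries in a set $S\subseteq Q$, called its \textit{pattern}. We study its completions $C$ with a prescribed value of $\sigma_f(C)$.

\begin{question}\label{question}
For which filters does the uniqueness of a completion depend only on the pattern, and not on the nontrivial group $G$? For the other filters, how complicated can the set of completions be?
\end{question}

Call a filter \textit{collinear} if its support lies on a line. Such a filter treats parallel lines separately, so it is in effect one-dimensional. A \textit{weighted collapsing sum} is a filter
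\[ \alpha x^w(1-\beta x^u)(1-\gamma x^v), \]
where $\alpha,\beta,\gamma$ are nonzero scalars and $u,v\in\Z^d$ are linearly independent. A filter of neither kind is \textit{wild}. For integer filters, these terms are understood over $\Q$.

The \textit{ambiguity group} $T_f(Q,S)$ of an integer filter is the abelian group with generators $e_s$ for $s\in Q$, subject to the relations $e_s=0$ for $s\in S$ and $\sum_s f_se_{s+v}=0$ for $v+\supp f\subseteq Q$. If a partial array with pattern $S$ has a completion with the prescribed image, then these completions form a coset of $\Hom(T_f(Q,S),G)$. Dillon's count says that the ambiguity groups of the collapsing sum are the free groups $\Z^{c(H)-1}$. A prime $p$ is \textit{exceptional} for $f$ if some ambiguity group of $f$ has an element of order $p$. Our first theorem answers the first half of Question~\ref{question} for all filters that are not collinear.

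\begin{theorem}\label{thm:torsion}
Let $f$ be an integer filter that is not collinear.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $f$ is a weighted collapsing sum, then its exceptional primes are those that divide one of its four coefficients.
\item If $f$ is wild, then every finite abelian group embeds in a finite ambiguity group of $f$.
\end{enumerate}
Consequently, uniqueness of completions is independent of $G$ if and only if $f=\pm x^w(1\pm x^u)(1\pm x^v)$.
\end{theorem}

Thus, for every wild filter and every prime $p$, some pattern forces uniqueness over $\Z$ and $\mathbb R$ but allows as many completions as we like over $\Z/p$.

For the second half of the question, we work over a field $K$. Given disjoint sets $X,S\subseteq Q$, let
\[ W_f(X,S)=\{A|_X : A\in K^Q,\ \sigma_f(A)=0,\ A|_S=0\}. \]
This is the set of ways to fill the blank cells $X$ when the specified entries and the prescribed image are zero. We say that $f$ \textit{realizes} a subspace $W\subseteq K^n$ in $Q$ if $W=W_f(X,S)$ for some $S$ and some ordered set $X$ of $n$ cells.

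\begin{theorem}\label{thm:universal}
Let $p$ be a prime. A filter $f$ over $\F_p$ realizes every subspace of every $\F_p^n$ if and only if it is wild. In that case, there is a constant $\kappa$, depending only on $f$ and $p$, such that a box of side at most $n^\kappa$ suffices for all $n\ge2$. Over $\Q$, every wild product of collinear filters realizes every subspace of every $\Q^n$.
\end{theorem}

In the language of matroids, the monomials modulo a noncollinear filter over $\F_p$ either form a graphic matroid or have every $\F_p$-representable matroid as a minor. For example, the Gaussian filter $\sigma^k$ with $k\ge2$ realizes every subspace over $\Q$, and it does so over $\F_p$ unless $k$ is a power of $p$. The scan by a polyomino is wild over every field unless the polyomino is a bar, the square tetromino, or a skew tetromino.

The closest earlier results concern particular filters. The multiples of $(1-x_1)(1-x_2)(1-x_3)$ are the three-way tables with zero line sums. Bolker \cite{bolker} found torsion in this setting, and De Loera and Onn \cite{deloera} encoded arbitrary bounded linear programs in three-way tables with prescribed line sums. Proposition~\ref{prop:criterion} below rests on a linear version of their idea. Fu, Ma, and Wang \cite{fu} study when tensor products of binary matroids are regular, and cyclic torsion of every order is constructed in \cite{rigidity} for tensor squares of graphic matroids. For $1+x_1+x_2$, dependence on the characteristic appears in work on the weak Lefschetz property \cite{cook}. Matroids of principal ideals are also studied in tropical geometry, where those of linear forms with at least three terms are known not to be transversal \cite{fink}. Our use of Laurent polynomials follows Hajdu and Tijdeman \cite{hajdu}, and the use of $p$th powers to dilate a filter goes back to Ledrappier \cite{ledrappier}.

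The main task in this paper is to find high tensor powers inside the completion problem of an arbitrary wild filter. Section~\ref{sec:grids} shows that this is enough for Theorem~\ref{thm:universal}, and Sections~\ref{sec:products} and~\ref{sec:prime} give two different constructions. We prove Theorem~\ref{thm:torsion} in Section~\ref{sec:torsion}.

\section{Grids of circuits}\label{sec:grids}

Throughout, $K$ is $\Q$ or $\F_p$. Divisibility refers to the ring of Laurent polynomials, and irreducible factors are taken over the algebraic closure $\overline K$. We call $f$ \textit{universal} if it realizes every subspace, with the polynomial bound of Theorem~\ref{thm:universal} when $K=\F_p$. Implied constants may depend on $f$ and $p$.

We write $K\on X$ for the space of Laurent polynomials supported in $X$, and pair it with $K^X$ by $(y,A)\mapsto\sum_s y_sa_s$. For disjoint finite sets $X,S\subseteq\Z^d$, define
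\[ I_f(X,S)=K\on X\cap\big((f)+K\on S\big). \]
For an integer filter, we also define the abelian group
\[ R_f(S)=\Z[x_1^{\pm1},\dots,x_d^{\pm1}]\big/\big((f)+\Z\on S\big). \]
These two objects let us forget the box.

\begin{lemma}\label{lem:box}
For every box $Q\supseteq X\cup S$, the annihilator of $W_f(X,S)$ is $I_f(X,S)$. For an integer filter, the map $e_s\mapsto x^s$ embeds $T_f(Q,S)$ in $R_f(S)$, and $R_f(S)$ is the directed union of these subgroups.
\end{lemma}
\begin{proof}
In each variable, both the lowest and the highest degree are additive under multiplication. So if $bf$ is supported in $Q$, then so is $x^vf$ for each $v\in\supp b$. The multiples of $f$ supported in $Q$ are therefore generated by the translates $x^vf$ supported in $Q$. These translates are the linear forms $\sigma_f(\cdot)_v$, and they also give the relations in $T_f(Q,S)$. Both statements follow.
\end{proof}

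A \textit{circuit} of $f$ is a nonzero multiple of $f$ whose support is minimal under inclusion. Any multiple of $f$ supported within the support of a circuit is a scalar multiple of that circuit. Since Newton polytopes add under multiplication, $f$ is a circuit of itself, and every divisor of a collinear filter is collinear. In particular, every circuit of a noncollinear filter has at least three terms.

\begin{definition}
Let $c_1,\dots,c_k$ be filters with supports $F_1,\dots,F_k$. If the sum $X=F_1+\dots+F_k$ is \textit{direct}, meaning that each element has only one representation, we call $X$ the \textit{grid} of $c_1,\dots,c_k$. Its \textit{rules} are the polynomials $x^vc_l$ with $1\le l\le k$ and $v\in\sum_{j\ne l}F_j$.
\end{definition}

If we identify $X$ with $F_1\times\dots\times F_k$, the annihilator of the rules is the tensor product of the hyperplanes $c_l^\perp\subseteq K^{F_l}$.

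\begin{proposition}\label{prop:criterion}
Let $c_1,c_2,\dots$ be filters over $K$ with at least three terms each. Suppose that, for every $k$, the first $k$ of them have a grid $X_k$, and there is a set $S_k$ disjoint from $X_k$ such that $I_f(X_k,S_k)$ is spanned by the rules. If $X_k\cup S_k$ has diameter $2^{O(k)}$, then $f$ is universal.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:box}, $W_f(X_k,S_k)=c_1^\perp\otimes\dots\otimes c_k^\perp$. We may set any coordinates of this space to zero by adding their cells to the pattern, and then record any $n$ of the others.

Name three elements of each $F_l$ by the symbols $0,1,\bullet$. Write $c_l(0),c_l(1),c_l(\bullet)$ for their coefficients, and scale $c_l$ so that $c_l(0)=1$. Set all coordinates outside $\{0,1,\bullet\}^k$ to zero. What remains is the tensor product of the planes
\[ a_0+c_l(1)a_1+c_l(\bullet)a_\bullet=0. \]
In this space, the coordinates $a_w$ with $w\in\{0,1\}^k$ are free. Put $\mu_w=\prod_l c_l(w_l)$ and $z_w=\mu_wa_w$. The coordinate at any word in $\{0,1,\bullet\}^k$ is a nonzero multiple of the sum of the $z_w$ over the subcube obtained by letting each $\bullet$ vary. We can therefore require the sums over any chosen subcubes, including single vertices, to vanish.

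Take $k=4r$, and identify a quadruple of integers in $[0,2^r)$ with the word that interleaves their binary digits, least significant first. Since $c_l(0)=1$, the weight $\mu$ of a quadruple does not depend on $r$. Let $\mu_v$ be the weight of $(v,v,0,0)$. Given $W\subseteq K^n$, describe
\[ W'=\{(\mu_1a_1,\dots,\mu_na_n):a\in W\} \]
by at most $n$ homogeneous equations in $z_1,\dots,z_n$ with integer coefficients. Let $M\ge1$ be an integer bounding the sum of the absolute values of all the coefficients. Over $\F_p$, we can take $M=pn^2$.

Introduce variables $z_{v,i}$ for $1\le v\le n$ and $0\le i\le2M$, together with three families of equations. The first consists of the equations $z_{v,i}+z_{v,i+1}=0$ with $i$ even, and the second of those with $i$ odd. Together they say that $z_{v,i}=(-1)^iz_{v,0}$. For the third, write each equation of $W'$ as a sum of terms $\pm z_v$, and replace each term by a variable $z_{v,i}$ with $i\ge1$ of the appropriate parity, never using a variable twice. The solutions of this system project onto $W'$ in the variables $z_{v,0}$. Each equation says that a sum of distinct variables is zero, and each variable lies in at most one equation of each family.

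Number the variables, and the equations within each family, consecutively from $1$. Give the number $v$ both to $z_{v,0}$ and to the equation $z_{v,0}+z_{v,1}=0$. Place each variable at the vertex $(n_0,n_1,n_2,n_3)$, where $n_0$ is its own number and $n_j$ is the number of the equation of the $j$th family containing it, or $0$ if there is none. This is possible once $2^r>n(2M+1)$. Set all unused vertices to zero. Each equation is now the sum over a subcube on which one entry of the quadruple is fixed, so we can impose all of them. The variable $z_{v,0}$ sits at $(v,v,0,0)$, and recording these $n$ cells gives $W$. Over $\F_p$ we have $k=O(\log n)$, so the diameter is $n^{O(1)}$.
\end{proof}

\section{Products of collinear filters}\label{sec:products}

This section treats a class of filters that includes the Gaussian filters and the rectangular scans. We build a grid from all but one of the directions of $f$. The last direction is used to impose each rule from a distance.

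\begin{proposition}\label{prop:products}
A wild filter over $K$ whose irreducible factors are all collinear is universal.
\end{proposition}
\begin{proof}
Group the irreducible factors by direction. Galois conjugation preserves supports, so up to a unit,
\[ f=\phi_1(x^{u_1})\cdots\phi_m(x^{u_m}), \]
where the $u_i$ are primitive and pairwise nonparallel, and each $\phi_i\in K[t]$ is nonconstant with $\phi_i(0)=1$. Since $f$ is wild, $m\ge2$, and if $m=2$ we may assume that $\phi_1$ has at least three terms. Write $f=gh$ with $h=\phi_m(x^{u_m})$. Fix a homomorphism $\pi\colon\Z^d\to\Z$ with $\pi(u_m)=0$ and $\pi(u_i)\ne0$ for $i<m$.

For $L\ge1$, let $\chi_{i,L}$ be the characteristic polynomial of multiplication by $t^L$ on $K[t]/(\phi_i)$. It has the same degree as $\phi_i$ and a nonzero constant term, and $\phi_i(t)$ divides $\chi_{i,L}(t^L)$.

We first show that, for every $L\ge1$, the filter $g$ has a circuit with at least three terms whose exponents have norm $O(L)$ and have images under $\pi$ that are pairwise at least $L$ apart. For a large constant integer $b$, consider
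\[ \prod_{i<m}\chi_{i,Lb^i}\big(x^{Lb^iu_i}\big). \]
This is a nonzero multiple of $g$. Its exponents have the form $L\sum_i j_ib^iu_i$ with $0\le j_i\le\deg\phi_i$, so $\pi$ sends them to distinct multiples of $L$. Any circuit of $g$ within its support will do, unless $g$ divides a binomial. In that case $m=2$, and $\phi_1$ divides $t^N-\alpha$ for some $N\ge1$ and $\alpha\ne0$. Let $s_0<\dots<s_r$ be the exponents of $\phi_1$, where $r\ge2$. Modulo $\phi_1$, the monomial $t^{s_j+jLN}$ is a nonzero scalar multiple of $t^{s_j}$. Hence the cells $(s_j+jLN)u_1$ support a circuit of the required kind.

Let $c_l$ be such a circuit for $L=B^l$, where $B$ is a large constant integer, and let $F_l$ be its support. If two elements of $F_1\times\dots\times F_k$ last differ in position $l$, then that position changes the value of $\pi$ on their sum by at least $B^l$, and the earlier positions change it by $O(B^{l-1})$. So $X=F_1+\dots+F_k$ is a grid, and $\pi$ is injective on $X$. Let $\rho_1,\dots,\rho_J$ be its rules, each of which is a circuit of $g$. Both $J$ and the diameter of $X$ are $2^{O(k)}$.

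Now choose $L=2^{O(k)}$ so large that no line parallel to one of $u_1,\dots,u_{m-1}$ meets two of the translates $X+jLu_m$ with $j\in\Z$. Let $e=\deg\phi_m$ and $\tau=x^{Lu_m}$. For $1\le j\le eJ$, write $\nu(j)=\lceil j/e\rceil$, and set
\[ S=\bigcup_{j=1}^{eJ}\big(\supp\rho_{\nu(j)}+jLu_m\big). \]
This set is disjoint from $X$, and $X\cup S$ has diameter $2^{O(k)}$. By Proposition~\ref{prop:criterion}, it remains to show that $I_f(X,S)$ is spanned by the rules.

Since $h$ divides $\chi_{m,L}(\tau)$, any $e$ consecutive powers of $\tau$ span all integer powers of $\tau$ modulo $h$. So for each $\nu$, there are scalars $\beta_j$ such that $h$ divides $1-\sum_{\nu(j)=\nu}\beta_j\tau^j$. Multiplying by $\rho_\nu$ gives a multiple of $f$, which shows that $\rho_\nu\in I_f(X,S)$.

Conversely, let $y\in I_f(X,S)$. Then $f$ divides $y-\sum_j\tau^jz_j$ for some polynomials $z_j$ supported in $\supp\rho_{\nu(j)}$. A Laurent polynomial is divisible by $\phi_i(x^{u_i})$ if and only if its part on each line parallel to $u_i$ is. By the choice of $L$, each $z_j$ is divisible by $\phi_i(x^{u_i})$ for all $i<m$. These factors are pairwise coprime, so $g$ divides $z_j$, and therefore $z_j=\lambda_j\rho_{\nu(j)}$ for some $\lambda_j\in K$. If $\theta\in\overline K$ is a root of $\phi_m$, then $x^{u_m}-\theta$ divides
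\[ y-\sum_j\lambda_j\theta^{jL}\rho_{\nu(j)}. \]
This polynomial is supported in $X$, so it has at most one term on each line parallel to $u_m$. It must be zero. Thus $y$ is in the span of the rules over $\overline K$, and hence over $K$.
\end{proof}

\section{Filters over prime fields}\label{sec:prime}

In this section, $K=\F_p$ and $\Omega=\overline{\F}_p$, and $q$ always denotes a power of $p$. For an irreducible filter $g$ over $\Omega$, let $E$ be the fraction field of $\Omega[x_1^{\pm1},\dots,x_d^{\pm1}]/(g)$, and let $V_F\subseteq E$ be the image of $\Omega\on F$. The proof of Theorem~\ref{thm:universal} requires three lemmas. The first is a standard consequence of splitting a field over its subfield $E^q$ of $q$th powers, a device used for example by Derksen \cite{derksen}.

\begin{lemma}\label{lem:digits}
Let $g$ be irreducible and $F\subseteq\Z^d$ be finite. If $q$ is large enough, then for every $k\ge1$ and every finite $Y\subseteq\Z^d$, the sum $F+qF+\dots+q^{k-1}F+q^kY$ is direct, and the multiplication map
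\[ V_F\otimes V_{qF}\otimes\dots\otimes V_{q^{k-1}F}\otimes V_{q^kY}\longrightarrow E \]
is injective. The tensor products are over $\Omega$.
\end{lemma}
\begin{proof}
The sum is direct once the elements of $F$ are distinct modulo $q\Z^d$.

We have $\bigcap_qE^q=\Omega$. Indeed, the $p$-power roots of a transcendental element $z$ generate an infinite algebraic extension of $\Omega(z)$, and this cannot lie in the finitely generated extension $E$ of $\Omega$. Let $v_1,\dots,v_r$ be a basis of $V_F$. The dimension of its span over $E^q$ is nondecreasing in $q$, so it is constant for $q\ge q_0$. A maximal subset that is independent over $E^{q_0}$ is then a basis of this span for each $q\ge q_0$. The coefficients of any other $v_i$ in this basis are unique, so they lie in $\bigcap_qE^q=\Omega$, which is impossible. Hence $v_1,\dots,v_r$ are independent over $E^q$ for $q\ge q_0$.

It follows that the elements $v_i^{q^l}$ form a basis of $V_{q^lF}$ and are independent over $E^{q^{l+1}}$. This field contains all of the later tensor factors, so injectivity follows by descending induction on $l$.
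\end{proof}

If $f$ is irreducible and not collinear, then Lemma~\ref{lem:digits} with $F=\supp f$ already supplies the grids we need. The difficulty is that different factors of $f$ may have different circuits. The next lemma discards factors that can be told apart by a support. Given a finite set $F$ containing $0$, say that $F$ \textit{removes} $g$ if some multiple of $g$ is supported in $F$ and has constant term $1$.

\begin{lemma}\label{lem:remove}
Let $f$ be a filter over $\F_p$, and let $f'$ be the product of the distinct irreducible factors of $f$ that $F$ does not remove. If $f'$ is universal, then so is $f$.
\end{lemma}
\begin{proof}
The factors that are not removed are permuted by Galois conjugation, so $f'$ can be scaled to have coefficients in $\F_p$. List the removed factors, with multiplicity, as $h_1,\dots,h_m$. Let $b_i$ be a multiple of $h_i$ supported in $F$ with constant term $1$. Choose $q$ larger than the multiplicity of every factor of $f$, and large enough that Lemma~\ref{lem:digits} holds for each factor. Set
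\[ D=F+qF+\dots+q^mF,\qquad N=q^{m+1},\qquad b=\prod_{i=1}^m b_i^{q^i}. \]
Then $b$ is supported in $D$, has constant term $1$, and is divisible by $h_1\cdots h_m$.

Given disjoint finite sets $X$ and $S$, let $Y=X\cup S$ and $S'=(D+NY)\setminus NX$. We claim that, for $y\in\F_p\on X$,
\[ y\in I_{f'}(X,S)\quad\text{if and only if}\quad y(x^N)\in I_f(NX,S'). \]
This proves the lemma, since it gives $W_f(NX,S')=W_{f'}(X,S)$ in a box that is larger by only a constant factor.

Suppose that $f'$ divides $y+z$ with $z\in\F_p\on S$. Then $b(y+z)^N$ is a multiple of $f$ supported in $D+NY$. Since this sum is direct, its part on $NX$ is $y^N=y(x^N)$. Applying an $\F_p$-linear projection $\Omega\to\F_p$ to the coefficients gives a multiple of $f$ over $\F_p$ with the same properties.

Conversely, suppose that $P$ is a multiple of $f$ over $\F_p$, supported in $D+NY$, whose part on $NX$ is $y(x^N)$. Write $P=\sum_{s\in D}x^sP_s(x^N)$ with $P_s\in\F_p\on Y$, and work modulo an irreducible factor $g$ of $f'$. As $F$ does not remove $g$, we have $1\notin V_{F\setminus\{0\}}$. Taking $q^l$th powers gives $1\notin V_{q^l(F\setminus\{0\})}$. So there is a linear functional on $V_{q^lF}$ that sends $1$ to $1$ and the other monomials of $q^lF$ to $0$. By Lemma~\ref{lem:digits}, $P$ represents zero in $V_F\otimes\dots\otimes V_{q^mF}\otimes V_{NY}$. Applying these functionals to the first $m+1$ factors gives $P_0^N=P_0(x^N)=0$ in $E$. Hence $g$ divides $P_0$. This holds for each $g$, so $f'$ divides $P_0$, and the part of $P_0$ on $X$ is $y$.
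\end{proof}

The last lemma deals with factors that have circuits on the same support, possibly with different coefficients.

\begin{lemma}\label{lem:common}
Let $f=g_1\cdots g_m$ be a filter over $\F_p$, where $m\ge1$ and the $g_i$ are distinct noncollinear irreducible factors. If some set $F$ is the support of a circuit of every $g_i$, then $f$ is universal.
\end{lemma}
\begin{proof}
Let $b_i=\sum_{s\in F}b_i(s)x^s$ be a circuit of $g_i$. Choose $q$ large enough for Lemma~\ref{lem:digits} and such that $b_i(s)^q=b_i(s)$ for all $i$ and $s$. Modulo $g_i$, the space $V_{q^lF}$ has dimension $|F|-1$, so the kernel of $\Omega\on{q^lF}\to V_{q^lF}$ is spanned by $b_i^{q^l}=b_i(x^{q^l})$. Put $X_k=F+qF+\dots+q^{k-1}F$. Lemma~\ref{lem:digits}, with $Y=\{0\}$, shows that
\begin{equation}\label{eq:rules}
(g_i)\cap\Omega\on{X_k}\text{ is spanned by the rules of the grid of } b_i(x),b_i(x^q),\dots,b_i(x^{q^{k-1}}).
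\end{equation}

Identify $X_k$ with the set of words $F^k$. Let $U\subseteq\Omega\on{X_k}$ be the span of the polynomials obtained from these rules by replacing every nonzero coefficient by $1$. This space does not depend on $i$, is defined over $\F_p$, and has codimension $(|F|-1)^k$. The space in \eqref{eq:rules} is obtained from $U$ by multiplying the coordinate of each word $(s_1,\dots,s_k)$ by $\prod_lb_i(s_l)$.

This multiplier is unchanged when the word is rearranged. The $|F|^k$ words fall into at most $(k+1)^{|F|}$ rearrangement classes, so for large $k$, some class $Z$ has more than $(|F|-1)^k$ elements. Then
\[ (g_i)\cap\Omega\on Z=U\cap\Omega\on Z\ne0\qquad\text{for every } i. \]
Choose a nonzero element $c$ of this space with minimal support. The space is defined over $\F_p$, so $c$ can be scaled to have coefficients in $\F_p$. It is a circuit of every $g_i$. Therefore it has at least three terms and is a multiple of $f$.

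Now apply \eqref{eq:rules} with $c$ in place of $b_1$, and with a new value of $q$ suited to $\supp c$. Every multiple of $f$ on the grid of $c(x),c(x^q),\dots,c(x^{q^{k-1}})$ is a multiple of $g_1$, so it lies in the span of the rules. Each rule is a multiple of $f$, since $c(x^{q^l})=c^{q^l}$. The grid has diameter $O(q^k)$, so Proposition~\ref{prop:criterion} applies with $S_k=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Proposition~\ref{prop:products} covers the wild products of collinear filters, over both $\Q$ and $\F_p$. We show that a filter $f$ over $\F_p$ with a noncollinear irreducible factor is universal, by induction on the number of irreducible factors counted with multiplicity.

If $f$ has a repeated factor, apply Lemma~\ref{lem:remove} with $F=\{0\}$, which removes nothing. If $f$ has a collinear irreducible factor, then this factor is $1-\alpha x^u$ up to a unit, and $F=\{0,u\}$ removes it without removing any noncollinear factor. In both cases, the induction hypothesis applies to $f'$.

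Otherwise, choose a circuit with the fewest terms among all circuits of all irreducible factors of $f$. Translate it so that its support $F$ contains $0$. Then $F$ removes at least one factor. If it does not remove them all, we are again done by Lemma~\ref{lem:remove} and induction. If it does, then every factor has a circuit supported in $F$. By minimality, each of these has support exactly $F$, and Lemma~\ref{lem:common} applies.

Finally, suppose that $f$ is not wild. If $f=x^w\phi(x^u)$ with $u$ primitive and $\deg\phi=e$, then each $W_f(X,S)$ is a direct sum, over the lines parallel to $u$, of spaces of dimension at most $e$. So $f$ does not realize the space of vectors in $\F_p^{e+2}$ with sum zero. If $f$ is a weighted collapsing sum, split $\Z^d$ into cosets of $\Z u+\Z v$. On each coset, the substitution $\xi=\beta x^u$, $\eta=\gamma x^v$ rescales the monomials and turns $f$ into a unit times $(1-\xi)(1-\eta)$. The kernel of this filter consists of the matrices $a_{i,j}=r_i-s_j$ \cite[Proposition 2.3]{dillon}. Hence the coordinates of every $W_f(X,S)$ represent a graphic matroid, and $f$ does not realize the cycle space of the nonplanar graph $K_5$.
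\end{proof}

\begin{example}
Take Ledrappier's filter $f=1+x_1+x_2$ over $\F_2$, with $F=\supp f$. Here $E=\Omega(x_1)$, and the basis $1,x_1$ of $V_F$ is independent over $E^2$, so $q=2$ works. The grid $X_k$ is the Sierpi\'nski triangle of cells $(i,j)$ in $[0,2^k)^2$ for which $i$ and $j$ have no binary digit $1$ in common. The $2^k$ entries $a_{i,0}$ are free, and
\[ a_{i,j}=\sum_{j'}a_{i+j',0}, \]
where $j'$ ranges over the integers whose binary digits are at most those of $j$. These are the subcube sums in the proof of Proposition~\ref{prop:criterion}.\hfill$\lozenge$
\end{example}

\section{Torsion in ambiguity groups}\label{sec:torsion}

In characteristic $p$, dilating a relation among monomials by $p$ gives another relation. In characteristic zero, large dilations destroy all relations, and the difference produces torsion. The Wronskian argument for the independence of high powers is classical; compare \cite{newman}.

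\begin{lemma}\label{lem:independent}
Let $g$ be a noncollinear irreducible filter over $\overline\Q$. Call a finite set of cells \emph{independent} if it supports no nonzero multiple of $g$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For every finite $F$, the set $nF$ is independent for all large $n$.
\item If $S$ and $S'$ are independent, then $S'$ has a translate that is disjoint from $S$ and whose union with $S$ is independent.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $E$ and $V_F$ as before, with $\overline\Q$ in place of $\Omega$. Since $g$ divides no binomial, every $x^s$ with $s\ne0$ is transcendental in $E$.

(a) For distinct $s,s'\in F$, the derivations of $E$ over $\overline\Q$ that annihilate $x^{s-s'}$ form a proper subspace. Choose a derivation $\partial$ outside these finitely many subspaces. Then the elements $\theta_s=\partial(x^s)/x^s$ for $s\in F$ are distinct. By induction on $j$, the quotient $\partial^j(x^{ns})/x^{ns}$ is a polynomial in $n$ of degree at most $j$, in which $n^j$ has coefficient $\theta_s^j$. The determinant of these quotients, for $s\in F$ and $0\le j<|F|$, is therefore a polynomial in $n$ whose leading coefficient is a nonzero Vandermonde determinant. So the Wronskian of the $x^{ns}$ is nonzero for large $n$.

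(b) The space $V_S+V_{S'}$ generates a finitely generated torsion-free module over $\overline\Q[x_1]$, which is free. In a basis of this module, the coordinates of the elements of $V_S$ have bounded degree, while every nonzero element of $x_1^nV_{S'}$ has a coordinate of degree at least $n$. Hence $V_S\cap x_1^nV_{S'}=0$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torsion}]
We begin with (a). Suppose that $p$ divides a nonzero coefficient $f_s$. Let $Q$ be the smallest box containing $\supp f$, and let $S=Q\setminus\{s\}$. Then $T_f(Q,S)\cong\Z/f_s$, so $p$ is exceptional. If $p$ divides none of the four coefficients, then $\alpha,\beta,\gamma$ are units in the localization $\Z_{(p)}$. The substitution at the end of the proof of Theorem~\ref{thm:universal} writes $R_f(S)\otimes\Z_{(p)}$ as a direct sum of the corresponding groups for $(1-\xi)(1-\eta)$. These are torsion-free by Dillon's theorem and Lemma~\ref{lem:box}, so $p$ is not exceptional.

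For (b), let $\Gamma$ be a finite abelian group. It suffices to find a finite subgroup of some $R_f(S)$ that maps onto $\Gamma$. Indeed, every quotient of a finite abelian group is isomorphic to a subgroup of it, so $\Gamma$ then embeds in some $T=T_f(Q,S)$. Add to $S$ a set of cells whose generators form a basis of $T\otimes\Q$. These generate a free subgroup of finite index, which meets $\Gamma$ trivially. The new ambiguity group is finite and still contains $\Gamma$.

Suppose first that every irreducible factor of $f$ is collinear. Choose $m$ and $r$ so that $(\Z/m)^r$ maps onto $\Gamma$. By Proposition~\ref{prop:products}, there are a pattern $S$ and cells $X=\{s_1,t_1,\dots,s_r,t_r\}$ such that $I_f(X,S)$ is spanned over $\Q$ by the binomials $x^{s_i}-mx^{t_i}$. In $R_f(S\cup\{s_1,\dots,s_r\})$, each $x^{t_i}$ has finite order. If $\sum_i\lambda_ix^{t_i}$ vanishes in this group, then $\sum_i(\lambda_ix^{t_i}+\lambda_i'x^{s_i})\in I_f(X,S)$ for some integers $\lambda_i'$, so $\lambda_i=-m\lambda_i'$. Hence the subgroup generated by the $x^{t_i}$ maps onto $(\Z/m)^r$.

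Now suppose that $f$ has a noncollinear irreducible factor $g$. Write $f=af_0$, where $a\in\Z$ and $f_0$ is primitive, and write $\Gamma=\bigoplus_i\Z/m_i$, where $m_i$ is a power of a prime $p_i$. If $q_i$ is a power of $p_i$, then $f_0(x^{q_i})\equiv f_0^{q_i}\pmod{p_i}$. Raising both sides to the power $m_i$ gives
\[ b_i:=f_0(x^{q_i})^{m_i}=f_0^{q_im_i}+m_iy_i \]
for some integer Laurent polynomial $y_i$. By Gauss's lemma, $b_i$ is primitive. Its support is the dilation by $q_i$ of a fixed finite set. By Lemma~\ref{lem:independent}, we can choose the $q_i$ and multiply each of these identities by a monomial so that the $b_i$ have disjoint supports whose union $S$ is independent.

In $R_f(S)$ we have $am_iy_i=0$, so the $y_i$ generate a finite subgroup. Suppose that $\sum_i\lambda_iy_i$ vanishes in $R_f(S)$. Then it is congruent modulo $f$ to some $z\in\Z\on S$. Since $y_i\equiv b_i/m_i$ modulo $g$, the polynomial $z-\sum_i\lambda_ib_i/m_i$ is a multiple of $g$ supported in $S$, so it is zero. The $b_i$ are primitive and have disjoint supports, so $m_i$ divides $\lambda_i$ for each $i$. Thus the subgroup generated by the $y_i$ maps onto $\Gamma$.

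For the last assertion, if every ambiguity group $T$ is free, then for any nontrivial $G$ we have $\Hom(T,G)=0$ if and only if $T=0$. If instead some prime $p$ is exceptional, then enlarging the pattern as above gives a finite ambiguity group of order divisible by $p$. This pattern gives uniqueness over $\Z$ but not over $\Z/p$. By (a) and (b), $f$ has no exceptional prime exactly when it is a weighted collapsing sum with coefficients $\pm1$.
\end{proof}

\begin{example}
The smallest wild rectangular scan sums over $2\times3$ blocks. Consider the completions with zero scan of
\[ \begin{pmatrix}
0&0&0&*&*&*\\
0&*&*&*&0&0\\
*&0&*&0&*&0\\
*&*&0&0&0&*
\end{pmatrix}, \]
where $*$ marks a blank entry. After the even rows are negated, each row differs from the first by a sequence of period $3$ whose terms sum to zero over a period. By the first three columns, these differences have periods $(0,a,-a)$, $(b,0,-b)$, and $(c,-c,0)$. The last three columns give $b=c$, $a=-c$, and $a=b$. So the completions are obtained by filling every blank with the same element $a\in G$, subject to $2a=0$. The ambiguity group is $\Z/2$.\hfill$\lozenge$
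\end{example}

Collinear filters can also have exceptional primes. For instance, the work of Martin and Reiner \cite{martin} shows that the cyclotomic polynomial $\Phi_n$ has none exactly when $n$ has at most two odd prime factors. The following statement covers all filters, collinear or not.

\begin{corollary}
An integer filter has finitely many exceptional primes if it is a weighted collapsing sum or divides a binomial over $\Q$. For every other integer filter, all primes are exceptional.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:torsion}, we may assume that $f$ is collinear. Then $R_f(S)$ splits as a direct sum over lines, so we may take $f$ to be a polynomial in one variable $t$.

Suppose that $f$ divides $t^N-\alpha$ over $\Q$, where $\alpha\ne0$. After finitely many primes are inverted, every monomial is congruent modulo $f$ to a unit multiple of one of $1,t,\dots,t^{N-1}$. There are then at most $2^N$ possibilities for the localization of $R_f(S)$. Each is a finitely generated module, so only finitely many primes occur in their torsion.

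Suppose that $f$ divides no binomial, and let $f_0$ be its primitive part. For any prime $p$, the ring $\F_p[t^{\pm1}]/(f_0)$ is finite, so $t^n-1=f_0b+py$ for some $n\ge1$ and $b,y\in\Z[t^{\pm1}]$. No nonzero multiple of $f$ is supported in $\{0,n\}$. As in the proof of Theorem~\ref{thm:torsion}, it follows that $y$ has finite order divisible by $p$ in $R_f(\{0,n\})$.
\end{proof}

We end with the case that Theorem~\ref{thm:universal} leaves open. Over $\Q$, we have proved universality only for wild products of collinear filters. The construction of Section~\ref{sec:prime} depends on dilating a circuit, and Lemma~\ref{lem:independent}(a) shows that this is impossible in characteristic zero for a filter with a noncollinear irreducible factor. We do not know whether $1+x_1+x_2$, which is universal over every $\F_p$, is universal over $\Q$.

\end{document}
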